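# Randomized Adaptive Control Closes the Sim-to-Real Gap for All Policies and Tasks under Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy trained in a stochastic simulator is deployed, through an adaptive inner loop, on a nonlinear plant with unknown control effectiveness and an unknown matched nonlinearity. We construct a randomized inner loop under which the law of the entire real trajectory on $[0,\infty)$ is arbitrarily close, in total variation, to that of the simulated trajectory. Every task therefore keeps its simulated success probability up to a prescribed error, and every almost sure property transfers exactly. The control effectiveness may be any invertible matrix, the policy is a black box, and no persistent excitation is needed. The accumulated squared input error is logarithmic in the signal energy. A second controller accommodates failures at unknown times, nonparametric uncertainty, and limits on the adaptive gains. Randomization is necessary: under any deterministic adaptive law the two trajectory laws are typically singular. We also determine the optimal trade-offs with input magnitude, delay, and energy on a scalar plant.

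## 1 Introduction

Reinforcement Learning (RL) can produce policies for difficult tasks, but their performance is usually established only in a simulator. Adaptive Control (AC) compensates for modeling errors online. Annaswamy, Guha, Cui, Tang, Fisher, and Gaudio [1] place an adaptive inner loop beneath an RL policy and prove boundedness and asymptotic tracking. Their quadrotor experiments, however, are judged by the rate of successful landings. They point out that their theory does not control this rate, which depends on the adaptive transient. They also leave open a design that guarantees both stability and optimality.

We ask whether an inner loop can make the plant statistically indistinguishable from the simulator, transient included. For plants with the uncertainty structure of [1] and process noise in the input channel, it can, to any accuracy and over the infinite horizon.

A direct estimate suggests the opposite. For a deterministic controller, the relative entropy between real and simulated trajectories is half the expected accumulated squared input error. That error grows logarithmically even for efficient adaptive regulators [2]. We avoid this obstruction by adding a private random perturbation to the plant and adapting to the combined uncertainty. The controller then knows, almost exactly, the distribution of the system it faces. Cancelling the conditional mean of that system makes the tracking error a Brownian motion, as it is in the simulator. The resulting guarantees hold for each fixed plant, and no prior on the plant is assumed.

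Related AC-RL architectures appear in [3, 4]. Regret bounds for matched uncertainty and nonparametric adaptive laws are given in [5, 6]. The closest distributional guarantee is $\mathcal L_1$-DRAC [7], which permits more general uncertainties and bounds the Wasserstein distance between state distributions at each time. Such bounds do not control arbitrary trajectory events. The sim-to-real bounds of [8] concern cumulative reward in families of Markov decision processes and grow with the horizon. Closeness of finite-horizon trajectory laws is discussed as a very demanding criterion for simulators in [9]. To our knowledge, no earlier adaptive controller meets it uniformly in the horizon.

Several ingredients are classical. Whitening by a conditional mean is the innovations theorem [10], and parameter-free residuals for fixed regression designs go back to [11]. Masking by Gaussian noise is standard in differential privacy [12]. Our probing signal uses the square-root law of covert communication [13]. Our second controller uses a Brownian Burke theorem, proved by time reversal as in [14]. Noisy parameter updates were studied in [15] to obtain convergence to stationarity.

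The contributions are:

- An inner loop with an arbitrarily small infinite-horizon gap for every invertible control effectiveness matrix (Theorem 1), and a delay-tolerant version for known effectiveness (Theorem 2).
- An explicit gradient-type law whose gap is bounded by the total size of the parameter jumps, independently of the number of basis functions (Theorem 3).
- The impossibility of a deterministic design (Theorem 4), and matching lower bounds for magnitude, delay, and energy (Theorem 5).

Section 2 states two problems and Section 3 collects the tools. Sections 4 and 5 treat Problem 1, Section 6 treats Problem 2, and Section 7 gives the lower bounds. All proofs are in the Appendix.

## 2 Problem Statement

The reference system, or simulator, is
$$dx=f(x)\,dt+B(x)\,[v\,dt+dW],\qquad v(t)=\pi(t,x_{[0,t]}),\tag{1}$$
where $x\in\mathbb R^n$, $v\in\mathbb R^m$, $W$ is a standard Brownian motion, and $\pi$ is the policy. The plant has the same initial state and obeys
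$$dx=f(x)\,dt+B(x)\,[(\Lambda u+\Theta\phi)\,dt+dW],\qquad \phi=\Phi(x)\in\mathbb R^l,\tag{2}$$
with $\Lambda$ and $\Theta$ unknown. The state is measured. Any known positive noise intensity reduces to this form by scaling.

**Assumption 1.** The functions $f,B,\Phi$ are known, $f$ and $B$ are locally Lipschitz, $B$ has full column rank, and $\Phi$ is continuous.

**Assumption 2.** The policy is measurable and is bounded on bounded sets of times and paths. System (1) almost surely has no finite escape time.

On the plant, the policy is evaluated at the measured state. An *inner loop* computes $u$ causally from $x$, $v$, and a random *seed* independent of $W$. The closed loop is *well posed* if it has a weak solution on $[0,\infty)$ with $u$ locally square integrable almost surely.

Let $Q$ and $P$ denote probability under (1) and (2). The *sim-to-real gap* is
$$\operatorname{gap}=\sup_A|P(x\in A)-Q(x\in A)|,$$
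where $A$ ranges over all Borel subsets of $C([0,\infty),\mathbb R^n)$. Examples are "lands within ten seconds" and "never leaves the safe set."

Define the measured error $e$, with $e(0)=0$, and the input error $\varepsilon$ by
$$de=B(x)^\dagger(dx-f(x)\,dt)-v\,dt,\qquad \varepsilon=\Lambda u+\Theta\phi-v .$$
Thus $\varepsilon=\Lambda(u-u^*)$, where $u^*=\Lambda^{-1}(v-\Theta\phi)$ is the ideal input. Under $Q$ the process $e$ is a Brownian motion. Under $P$ it satisfies $de=\varepsilon\,dt+dW$.

### 2.1 Problem 1: Arbitrary control effectiveness

The parameters are constant, and $\Lambda$ is only known to be invertible. The goal is an inner loop, independent of $\pi$, whose gap is as small as prescribed.

### 2.2 Problem 2: Failures at unknown times

The parameters equal $(\Lambda_j,\Theta_j)$ on $[t_{j-1},t_j)$ for $j\ge1$. The times $0=t_0<t_1<\cdots$ are deterministic, unknown, and locally finite, and the last interval may be unbounded. Each $\Lambda_j=\operatorname{diag}(\lambda_{j,1},\dots,\lambda_{j,m})$ is positive. We put $(\Lambda_0,\Theta_0)=(I,0)$. The goal is the same.

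## 3 Underlying Tools

### 3.1 Change of measure

We write TV for total variation distance and KL for relative entropy. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Extend $Q$ to include an independent seed, compute $u$ and $\varepsilon$ along the simulated trajectory, and put
$$M_t=\exp\Big(\int_0^t\varepsilon^Tde-\frac12\int_0^t|\varepsilon|^2ds\Big).$$
We use Girsanov's theorem in the following form [16, §§3.5, 5.3]. Let $\tau\le\infty$ be a stopping time up to which $\varepsilon$ is $Q$-almost surely locally square integrable. Then $M_{t\wedge\tau}$ is a supermartingale. If its mean is one for all $t$, the closed loop is well posed up to $\tau$, and on the history up to $t\wedge\tau$,
$$dP=M_{t\wedge\tau}\,dQ,\qquad \mathrm{KL}(P\|Q)=\frac12E_P\int_0^{t\wedge\tau}|\varepsilon|^2ds.\tag{3}$$
Here a *history* includes the seed variables used so far, whereas a *trajectory* refers to $x$ alone.

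Bounded relative entropy implies uniform integrability. Hence the mean is one whenever the entropies in (3) stay bounded along a localizing sequence. Well-posed closed loops are unique in law, because a localized change of measure reduces them to $dx=f\,dt+B\,dW$.

### 3.2 Least squares

Let $\psi$ be a locally bounded progressive regressor, and let $\eta$ be a continuous $\mathbb R^m$-valued semimartingale with quadratic covariation $tI$. Consider
$$d\widehat\Xi=d\eta\,\psi^T\Gamma,\qquad d(\Gamma^{-1})=\psi\psi^Tdt,\qquad\Gamma(0)>0.\tag{4}$$
Let $p_t$ be the Gaussian density with mean $\widehat\Xi(t)$ and independent rows of covariance $\Gamma(t)$. The following is a form of Bayes' formula.

**Lemma 1.** For each fixed matrix $\Xi$, with $\widetilde\Xi=\Xi-\widehat\Xi$,
$$\frac{p_t(\Xi)}{p_0(\Xi)}=\exp\Big(\int_0^t(\widetilde\Xi\psi)^Td\eta-\frac12\int_0^t|\widetilde\Xi\psi|^2ds\Big).$$

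### 3.3 A Brownian Burke theorem

**Lemma 2** (cf. [14])**.** Let $r$ be a smooth positive probability density on $\mathbb R$, and let $g=(\log r)'$. Let
$$ds=g(s)\,dt+dW+dW',$$
where $s(0)\sim r$ and the standard scalar Brownian motions $W,W'$ are independent. Then $s$ does not explode, and $e(t)=W(t)+\int_0^tg(s)$ is a standard Brownian motion. Moreover, $s(t)$ has density $r$ and is independent of $e_{[0,t]}$.

## 4 Randomized AC-RL Solution: Problem 1

### 4.1 The controller

The controller runs in epochs. An epoch has an integer parameter $q\ge2$ and two phases. Let $\mathcal N=1+|v|^2+|\phi|^2$.

**Probing phase.** Put $r=q^{10}$, $\alpha=q^{-3}$, and $h=q^{-12}$. Run $mr$ consecutive slots, $r$ for each input channel. A slot ends when $\int\mathcal N\,dt$ has increased by $h$. In a slot for channel $i$, draw a fair sign $s$, apply
$$u_i=\alpha s\sqrt{\mathcal N/h},$$
and set the other inputs to zero. Record $\xi=h^{-1/2}\int_{\rm slot}\sqrt{\mathcal N}\,de$. Column $i$ of the estimate $\widehat\Lambda$ is $(r\alpha)^{-1}\sum s\xi$, summed over the slots of that channel.

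**Adaptive phase.** Draw matrices $Z_1\in\mathbb R^{m\times m}$ and $Z_2\in\mathbb R^{m\times l}$ with independent standard Gaussian entries. Apply
$$u=\widehat\Lambda^{-1}\big[(I+Z_1/q)\,w+qZ_2\phi\big],\qquad w=\widehat S^{-1}(v-\widehat\Psi\phi).\tag{5}$$
Update $\widehat\Xi=[\widehat S,\widehat\Psi]$ by (4), with $\eta=e$ and $\psi=(w^T,\phi^T)^T$, starting from
$$\widehat\Xi=[I,0],\qquad \Gamma=\operatorname{diag}(q^{-2}I_m,\;q^2I_l).$$
If $\|\widehat S-I\|_F$ reaches $1/2$, the epoch ends and a new one starts with $q$ doubled.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $q$ be the parameter of the first epoch. For every invertible $\Lambda$ and every $\Theta$, the closed loop is well posed and almost surely has finitely many epochs. Furthermore:

(i) $\operatorname{gap}\le C/q$, where $C$ depends only on $m$, $l$, and upper bounds for $\|\Lambda\|$, $\|\Lambda^{-1}\|$, and $\|\Theta\|$.

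(ii) Every trajectory event of probability one in the simulator has probability one on the plant.

(iii) Almost surely,
$$\limsup_{T\to\infty}\frac{\int_0^T|\Lambda(u-u^*)|^2dt}{\log\int_0^T\mathcal N\,dt}\le m(m+l).$$

**Corollary 1.** Let $c$ be any measurable trajectory cost with values in $[0,1]$. Suppose the expected cost of $\pi$ is within $\delta$ of the infimum over all well-posed, possibly randomized, controls for (1). Then its expected cost on the plant, with the inner loop above, is within $\delta+C/q$ of the infimum over all such controls for (2), including those that know $\Lambda$ and $\Theta$.

### 4.2 Properties of the controller

1. The constant $C$ does not depend on the policy, task, horizon, initial state, or the functions $f,B,\Phi$. A policy can be retrained or replaced without retuning the inner loop.
2. No Lyapunov function or contraction metric is needed. By (ii), recurrence, almost sure safety, and almost sure long-run averages carry over exactly, for every $q$.
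3. Corollary 1 and (ii) answer the stability and optimality question of [1], in this stochastic setting, for bounded costs on the state trajectory. Landing success is such a cost. Input penalties are not covered by the corollary.
4. The matrix $\Lambda$ is symmetric positive definite in [1]. Here it need not be symmetric, and no sign information is used.
5. Part (iii) compares the input error with the signal energy. If that energy grows polynomially, the accumulated squared input error is $O(\log T)$.

## 5 Extension to Delayed and Sampled Adaptation

A horizon-free bound does not require instantaneous parameter updates. Suppose $\Lambda=I$ is known, and the estimate available at time $t$ is the one from a deterministic time $t^-\in[t-\Delta,t]$. Draw $Z$ with independent $N(0,p)$ entries and apply
$$u=v+Z\phi-\widehat\Xi(t^-)\phi.\tag{6}$$
Use (4) with $\psi=\phi$, $\Gamma(0)=pI$, $\widehat\Xi(t)=0$ for $t\le0$, and
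$$d\eta=de-\mu\,dt,\qquad \mu=(\widehat\Xi(t)-\widehat\Xi(t^-))\phi.$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $|\Phi|\le L$ and $\|\Theta\|_F\le a$. The closed loop with (6) is well posed, and
$$\operatorname{gap}\le\frac a{\sqrt{2\pi p}}+\frac L2\sqrt{mlp\Delta}.$$
For $\Delta>0$, the choice $p=a/(L\sqrt{ml\Delta})$ gives $\operatorname{gap}\le(a^2L^2ml\Delta)^{1/4}$.

## 6 Randomized AC-RL Solution: Problem 2

Least squares gradually uses up its initial randomness and cannot mask a later failure. We therefore inject noise into the adaptive law continuously.

Each channel $i$ has a state $z=(\kappa,\zeta)\in\mathbb R\times\mathbb R^l$ and a private Brownian motion $W_i'$. Given scalar design functions $F$ and $G$, set
$$k=G'(\kappa),\qquad\hat\theta_j=F'(\zeta_j),\qquad w=v_i-\hat\theta^T\phi,\qquad u_i=kw.\tag{7}$$
With $y=e_i+W_i'$, the adaptive laws are
$$d\zeta=\phi\,dy,\qquad d\kappa=-w\,dy+\sum_jF''(\zeta_j)\phi_j^2\,dt.\tag{8}$$
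For a channel with effectiveness $\lambda$ and parameter row $\theta^T$, define the probability density
$$\rho_{\lambda,\theta}(z)\propto\exp\Big(\kappa-\lambda G(\kappa)+\theta^T\zeta-\sum_jF(\zeta_j)\Big).\tag{9}$$
The channels are initialized independently from $\rho_{1,0}$.

**Theorem 3.** Under Assumptions 1 and 2, the closed loop of Problem 2 with (7)–(8) is well posed in each of the following cases.

(i) Let $G=\beta \exp(\kappa/\beta)$ and $F=\gamma\zeta^2/2$, with $\beta,\gamma>0$. Then
$$\operatorname{gap}\le\sum_{j\ge1}\Big(\beta\sum_{i=1}^m\Big|\log\frac{\lambda_{j,i}}{\lambda_{j-1,i}}\Big|+\frac{\|\Theta_j-\Theta_{j-1}\|_F}{\sqrt{2\pi\gamma}}\Big).$$
Here $l=\infty$ is allowed, with $\Phi:\mathbb R^n\to\ell^2$ continuous, the rows of $\Theta_j$ in $\ell^2$, and (9) read as a product measure.

(ii) Let $G=\log(1+\exp(K\kappa))$ and $F=2\log\cosh(H\zeta/2)$. Suppose $2/K\le\lambda_{j,i}\le1$ and all entries of $\Theta_j$ lie in $[-H/2,H/2]$. Then $|u_i|\le K(|v_i|+H\|\phi\|_1)$, and
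$$\operatorname{gap}\le\sum_{j\ge1}\Big(\frac4K\sum_{i=1}^m\big|\lambda_{j,i}^{-1}-\lambda_{j-1,i}^{-1}\big|+\frac{2\|\Theta_j-\Theta_{j-1}\|_F}H\Big).$$

With finitely many jumps, conclusion (ii) of Theorem 1 also holds. If $\Lambda=I$ is known, one may drop $\kappa$ and set $k=1$.

**Remark 1.** The worst failure tested in [1] is a 75% loss in one rotor. For such a failure in (2), at any time, case (i) with $\beta=0.01$ changes every success probability by at most $0.01\log4<0.014$. The price is a widely fluctuating gain $k$. Case (ii) bounds that gain, and respects a fixed magnitude limit whenever $\pi$ and $\Phi$ are bounded.

**Remark 2.** The case $l=\infty$ covers any matched nonlinearity in the reproducing kernel Hilbert space of a continuous kernel, including unbounded functions of the state. Only its norm enters the bound.

## 7 Fundamental Limits

**Theorem 4.** Let Assumptions 1 and 2 hold, and suppose a matrix $D$ satisfies $\int_0^\infty|D\phi|^2dt=\infty$ almost surely in the simulator. Consider any inner loop that is deterministic, or whose seed takes countably many values. Among the plants $(\Lambda,\Theta+sD)$, $s\in\mathbb R$, for which it is well posed, all but countably many have $\operatorname{gap}=1$.

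This includes deterministic gradient, least-squares, and high-order tuners, whatever their gains.

For quantitative limits, consider
$$dx=(-x+u+\theta)\,dt+dW,\qquad \pi=0,\qquad|\theta|\le a.\tag{10}$$

**Theorem 5.** Suppose an inner loop, with an arbitrary seed, is well posed and has $\operatorname{gap}\le\delta$ for every plant in (10), where $\delta>0$.

(i) If $|u|\le H$ and $H\ge a$, then $\delta\ge a/(36H)$.

(ii) If $u(t)$ depends only on the seed and the trajectory up to time $t-\Delta$, and $0<a^2\Delta\le1$, then $\delta\ge c(a^2\Delta)^{1/4}$ for an absolute constant $c>0$.

(iii) As $a^2T/\delta^2\to\infty$, uniformly over inner loops,
$$\sup_{|\theta|\le a}E\int_0^T(u+\theta)^2dt\ge(1-o(1))\log(a^2T/\delta^2).$$

Bounds (i) and (ii) are attained up to absolute constants, and (iii) is attained with its leading constant.

## 8 Summary and Conclusions

Under matched uncertainty, a randomized inner loop can reproduce the simulator's trajectory law to any accuracy and for all time. Success rates, safety properties, and near-optimality established in simulation then apply to the plant. Deterministic adaptation cannot provide this guarantee, and a small gap has an unavoidable price in input authority and speed.

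The results require full state measurement and the same positive noise intensity in plant and simulator. The probing phase of Theorem 1 uses large, fast inputs, and its exponents have not been optimized. The controllers have not been tested numerically. Measurement noise, unmatched uncertainty, and jumps in a nondiagonal $\Lambda$ remain open.

## 9 Appendix

### 9.1 Proof of Lemma 1

Up to a constant,
$$\log p_t(\Xi)=-\tfrac12\operatorname{Tr}(\widetilde\Xi\Gamma^{-1}\widetilde\Xi^T)+\tfrac m2\log\det\Gamma^{-1}.$$
Itô's formula gives
$$d\operatorname{Tr}(\widetilde\Xi\Gamma^{-1}\widetilde\Xi^T)=-2(\widetilde\Xi\psi)^Td\eta+|\widetilde\Xi\psi|^2dt+m\,\psi^T\Gamma\psi\,dt.$$
Since $d\log\det\Gamma^{-1}=\psi^T\Gamma\psi\,dt$, the last term cancels in $d\log p_t$. ∎

### 9.2 Proof of Lemma 2

The generator of $s$ is $r^{-1}\partial(r\,\partial)$. Since $r$ is integrable, the scale function $\int1/r$ is unbounded in both directions. Hence $s$ does not explode, and it is stationary and reversible with density $r$.

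The process $V=(W-W')/2$ is independent of $s$, and
$$W(b)=\tfrac12\Big(s(b)-s(0)-\int_0^bg(s)\Big)+V(b),\qquad e(b)=\tfrac12\Big(s(b)-s(0)+\int_0^bg(s)\Big)+V(b).$$
On $0\le b\le t$, the pair $(s(t-b),\,V(t-b)-V(t))$ has the same law as $(s(b),V(b))$. Substituting it into the formula for $W$ gives $e(t-b)-e(t)$. Since $W$ is a Brownian motion independent of $s(0)$, this process is a Brownian motion independent of $s(t)$. Reversing time again proves the claim. ∎

### 9.3 Proof of Theorem 1

Steps 1–4 analyze one epoch with parameter $q$, conditionally on the history at its start. Constants $C$ have only the dependence stated in the theorem.

**Step 1: The probe barely changes the trajectory law.** During the probe, $\int|\varepsilon|^2$ is bounded, so $P$ is defined by (3). Let $P'$ be the measure under which the drift of $e$ is $\Lambda u$ instead of $\varepsilon$. On the probe history,
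$$\mathrm{KL}(P\|P')=\tfrac12E_P\int|\Theta\phi-v|^2dt\le\tfrac12(1+\|\Theta\|^2)\,mrh\le Cq^{-2}.\tag{11}$$

By time change, the vectors $\xi$ are independent standard Gaussians under $Q$. Under $P'$, the same is true of $\xi-\alpha s\Lambda^{(i)}$, independently of the signs, where $\Lambda^{(i)}$ is column $i$. As $r\alpha^2=q^4$,
$$\widehat\Lambda=\Lambda+q^{-2}N\quad\text{under }P',\tag{12}$$
with $N$ a standard Gaussian matrix. The three measures are equivalent on the probe history, so $\widehat\Lambda$ is almost surely invertible under each.

The density $dP'/dQ$ is the product over slots of $\exp(\alpha s\,\xi^T\Lambda^{(i)}-\alpha^2|\Lambda^{(i)}|^2/2)$. Under $Q$, the signs are independent of the trajectory, and each $\xi$ is a function of the trajectory. Averaging over signs gives the trajectory density
$$\prod_{\rm slots}\cosh(\alpha\,\xi^T\Lambda^{(i)})\exp(-\alpha^2|\Lambda^{(i)}|^2/2).$$
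Its second moment is
$$\prod_{\rm slots}\cosh(\alpha^2|\Lambda^{(i)}|^2)\le\exp(mr\alpha^4\|\Lambda\|^4/2)\le1+Cq^{-2}.$$
By Cauchy–Schwarz, (11), and Pinsker's inequality, the laws of the probe trajectory under $P$ and $Q$ are within $C/q$ in TV.

**Step 2: The adaptive phase.** Let $\mathcal G$ be the history at the end of the probe. Measure time from that instant, and let $\tau$ be the end of the epoch.

Under $Q$, the equations for $(\widehat\Xi,\Gamma)$ are locally Lipschitz up to $\tau$. The matrix $\Gamma$ decreases, and each row of $\widehat\Xi$ is a local martingale with covariation
$$\int_0^t\Gamma\psi\psi^T\Gamma\,ds=\Gamma(0)-\Gamma(t)\le\Gamma(0).$$
Hence $\widehat\Xi$ is almost surely bounded, $\psi$ is locally bounded, and there is no explosion. Also $E_Q\|\widehat S(t\wedge\tau)-I\|_F^2\le m^2/q^2$, so
$$Q(\tau<\infty\mid\mathcal G)\le4m^2/q^2.\tag{13}$$
Note that $\widehat\Xi$, $\Gamma$, and $\tau$ are functions of the trajectory alone.

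Put $J=\Lambda\widehat\Lambda^{-1}$ and
$$\Xi=[\,J(I+Z_1/q),\ \Theta+qJZ_2\,].$$
By (5), $\Lambda u+\Theta\phi=\Xi\psi$ and $v=\widehat\Xi\psi$. Thus $\varepsilon=(\Xi-\widehat\Xi)\psi$. By Lemma 1, the Girsanov factor of this phase is $p_{t\wedge\tau}(\Xi)/p_0(\Xi)$.

For fixed $\Xi$, this factor has conditional mean at most one. Its integral against $p_0$ is identically one. Its conditional mean is therefore one for Lebesgue-almost every $\Xi$.

Given $\mathcal G$, the matrix $\Xi$ has a Gaussian density $\varrho$ and is $Q$-independent of the trajectory. The phase is therefore well posed. For a trajectory event $A$ determined by time $t\wedge\tau$ and any $R\ge1$,
$$P(A\mid\mathcal G)=E_Q\Big[1_A\int\varrho\,\frac{p_{t\wedge\tau}}{p_0}\,\Big|\,\mathcal G\Big]\le R\,Q(A\mid\mathcal G)+\int(\varrho-Rp_0)^+.\tag{14}$$
Here we used $\varrho\le Rp_0+(\varrho-Rp_0)^+$. By the monotone class theorem, the resulting inequality holds for all events of the trajectory stopped at $\tau$.

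**Step 3: $\varrho$ is close to $p_0$.** Under both densities the columns are independent Gaussians, and
$$2\,\mathrm{KL}(\varrho\|p_0)=(m+l)\big(\|J\|_F^2-m-\log\det JJ^T\big)+q^2\|J-I\|_F^2+q^{-2}\|\Theta\|_F^2 .$$
By (12), $J=(I+Y)^{-1}$ with $Y=q^{-2}N\Lambda^{-1}$. If $\|Y\|_F\le1/4$, then $\|J-I\|_F\le\frac43\|Y\|_F$. The expression $\|J\|_F^2-m-\log\det JJ^T$ is then at most $C\|J-I\|_F^2$, since it and its derivative vanish at $I$. Thus
$$\mathrm{TV}(\varrho,p_0)\le C(1+\|N\|_F)/q.$$
If $\|Y\|_F>1/4$, this bound is trivial after enlarging $C$. Averaging under $P'$ and using (11) gives $E_P\mathrm{TV}(\varrho,p_0)\le C/q$.

**Step 4: The whole epoch.** Take $R=1$ in (14). The quantity $Q(A\mid\mathcal G)$ is a $[0,1]$-valued function of the trajectory through the probe. Steps 1 and 3 give
$$P(A)\le Q(A)+C/q\tag{15}$$
for every event of the trajectory stopped at the end of the epoch. With (13), this gives $P(\tau<\infty)\le C/q$.

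**Step 5: Well-posedness, (i), and (ii).** Return to absolute time. Let $\tau_j$ be the end of the epoch with parameter $2^jq$, with $\tau_j=\infty$ if that epoch never starts or never ends. By (13), there are $Q$-almost surely finitely many epochs, so $M$ is defined for all time. Steps 1 and 2 show that $M$ stopped at $\tau_j$ has mean one. By Step 4,
$$E_QM_T\ge E_Q[M_{T\wedge\tau_j};\,\tau_j>T]\ge1-C/(2^jq).$$
Letting $j\to\infty$ proves well-posedness. Step 4 also shows that there are $P$-almost surely finitely many epochs.

For any trajectory event $A$, the event $A\cup\{\tau_0<\infty\}$ is determined by the trajectory stopped at $\tau_0$. Hence (13) and (15) give $P(A)\le Q(A)+C/q$. Taking complements proves (i).

Suppose $Q(A)=0$. Whenever epoch $j$ starts, its probe ends at a finite time, so $P$ is absolutely continuous with respect to $Q$ on that history. Apply (14) to $A\cap\{\text{epoch }j\text{ is the last}\}$ and let $R\to\infty$. This event has $P$-probability zero. Summing over $j$ proves (ii).

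**Step 6: Proof of (iii).** Let $I_T=\int|\varepsilon|^2dt$ over the last adaptive phase, up to time $T$. Earlier phases contribute a finite amount. Lemma 1 and $de=\varepsilon\,dt+dW$ give
$$\tfrac12I_T+\int\varepsilon^TdW\le\tfrac m2\log\det\Gamma(T)^{-1}+O(1).$$
By the martingale strong law, the stochastic integral is $o(I_T)+O(1)$.

Boundedness of $\widehat\Xi$ is a trajectory event of $Q$-probability one, so it holds under $P$ by (ii). Since $\|\widehat S^{-1}\|\le2$, we have $|\psi|^2=O(\mathcal N)$. Therefore
$$\log\det\Gamma(T)^{-1}\le(m+l)\log\int_0^T\mathcal N\,dt+O(1),$$
and (iii) follows. ∎

### 9.4 Proof of Corollary 1

Any control $u$ for (2) yields the control $v=\Lambda u+\Theta\phi$ for (1), with the same trajectory law. This correspondence is invertible, so the two infima agree. Finally, $|E_Pc-E_Qc|\le\operatorname{gap}$. ∎

### 9.5 Proof of Theorem 2

Under $Q$, the estimate solves a linear delay equation with bounded coefficients and is a function of the trajectory. With $\Xi=\Theta+Z$, we have $\varepsilon=(\Xi-\widehat\Xi)\phi+\mu$. Lemma 1 gives
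$$M_t=\overline M_t\,\frac{p_t(\Xi)}{p_0(\Xi)},\qquad \overline M_t=\exp\Big(\int_0^t\mu^Tde-\frac12\int_0^t|\mu|^2ds\Big).$$

First let $\Theta=0$, so that $\Xi\sim p_0$. Stop at the time $\sigma$ when $\int|\mu|^2$ reaches a fixed level. The stopped $M$ has mean one, the trajectory density is $\overline M$, and the conditional density of $\Xi$ given the trajectory is $p_{t\wedge\sigma}$. Thus $\widehat\Xi(t\wedge\sigma)$ is a $P$-martingale in the trajectory filtration, and
$$g(t):=E_P\|\widehat\Xi(t\wedge\sigma)\|_F^2\le mlp.$$
Orthogonality of martingale increments gives
$$E_P\int_0^\sigma|\mu|^2dt\le L^2\int_0^\infty\big(g(t)-g(t-\Delta)\big)dt\le L^2mlp\Delta.$$
This bound is independent of the stopping level. Hence the closed loop is well posed, and its trajectory law has relative entropy at most $L^2mlp\Delta/2$ with respect to $Q$. Pinsker's inequality gives the second term of the bound.

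For general $\Theta$, the trajectory dynamics depend on $(\Theta,Z)$ only through $\Xi$. The law of $\Xi$ is equivalent to $p_0$ and within $\|\Theta\|_F/\sqrt{2\pi p}$ of it in TV. This gives well-posedness and the first term. ∎

### 9.6 Proof of Theorem 3

Under $Q$, (8) defines $\zeta$ and then $\kappa$ by stochastic integration, so the controller exists for all time. For $l=\infty$, the initial contribution to $\hat\theta^T\phi$ is a Gaussian series with conditional variance $\gamma|\phi|^2$. It is therefore well defined and locally square integrable.

Consider an interval $[s,t]$ on which the plant is constant. Let $z$ collect all channels, and let $\rho$ be the product of their laws (9). We show that if $z(s)\sim\rho$ independently of the trajectory and of the subsequent private noise, then for bounded measurable $\chi$,
$$E_Q\Big[\frac{M_t}{M_s}\,\chi(z(t))\,\Big|\,x_{[0,t]}\Big]=\int\chi\,d\rho.\tag{16}$$

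**Step 1: Constant $v$ and $\phi$.** The channels decouple, so consider one. The vector field $b=(-w,\phi)$ is divergence free and has a complete flow. Since $y$ has quadratic variation $2t$, and the drift in (8) is $(b\cdot\nabla)b$, the solution is obtained by following this flow for time $y(t)-y(s)$. Moreover,
$$b\cdot\nabla\log\rho=-w(1-\lambda k)+(\theta-\hat\theta)^T\phi=\lambda u_i+\theta^T\phi-v_i=\varepsilon_i.\tag{17}$$

If $\phi\ne0$, use as coordinates a point of the section $\{\zeta^T\phi=0\}$ and the flow time from that point. This change of variables has constant Jacobian. Conditionally on the orbit, the flow time has a smooth positive density whose logarithmic derivative is $\varepsilon_i$, by (17). In closed loop its increment is $\varepsilon_i\,dt+dW_i+dW_i'$.

Lemma 2 now shows that $e_i$ is a Brownian motion and that $z(t)\sim\rho$ is independent of its past. In terms of (3), this is (16). If $\phi=0$, the flow is a translation in $\kappa$ or is trivial, and the same conclusion holds. If $\kappa$ is dropped, use $b=\phi$.

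**Step 2: General $v$ and $\phi$.** Induction over a grid extends (16) to bounded step processes adapted to the trajectory. For $l=\infty$, take step processes with finitely many nonzero coordinates.

For bounded progressive $(v,\phi)$, choose uniformly bounded step approximations converging in $L^2(Q\times dt)$. By continuity of stochastic integration, first $\zeta$ and then $\kappa$ converge uniformly in probability. Consequently $\varepsilon$ converges in $L^2(dt)$ in probability, and $M_t/M_s$ converges in probability. For $l=\infty$, the increments of $\zeta$ converge in $\ell^2$, and the initial Gaussian series converges by its variance formula.

Under $\rho$, the variables $k$ and $\hat\theta^T\phi$ are independent and square integrable. Thus
$$\int|\varepsilon|^2d\rho\le C(|v|^2+|\phi|^2).$$
By (3) and (16) for step processes, the approximating densities have uniformly bounded entropy. They are uniformly integrable, so (16) passes to the limit for bounded continuous $\chi$ of finitely many coordinates. It then holds for all bounded measurable $\chi$.

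Finally, set $(v,\phi)$ to zero after $x$ leaves a large ball, and let the radius tend to infinity. Since (16) is conditional on the trajectory, Assumption 2 removes the boundedness restriction.

**Step 3: Jumps.** Let $\rho_j$ correspond to $(\Lambda_j,\Theta_j)$. These laws are mutually equivalent, by the Cameron–Martin theorem when $l=\infty$. Let $Q_t$ be the simulated law of $x_{[0,t]}$.

Evolving the pair (past trajectory, controller state) over $[t_{j-1},t_j]$ with the Girsanov weight defines a sub-Markov kernel. By (16), it maps $Q_{t_{j-1}}\otimes\rho_j$ to $Q_{t_j}\otimes\rho_j$. It therefore loses no mass from any law absolutely continuous with respect to $Q_{t_{j-1}}\otimes\rho_j$. It also preserves absolute continuity and does not increase TV.

Induction gives well-posedness and, on each finite horizon and hence on $[0,\infty)$,
$$\operatorname{gap}\le\sum_{j\ge1}\mathrm{TV}(\rho_{j-1},\rho_j).$$
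With finitely many jumps, applying the last kernel over its unbounded interval shows that the trajectory law is absolutely continuous with respect to $Q$.

**Step 4: Distances between the laws (9).** We add the distances between the individual $\kappa$-marginals and the distance between the joint $\zeta$-marginals. Let $\mathcal Z_\lambda=\int\exp(\kappa-\lambda G)\,d\kappa$. For $\lambda'<\lambda$, the ratio of the $\lambda'$-density to the $\lambda$-density is at least $\mathcal Z_\lambda/\mathcal Z_{\lambda'}$, because $G\ge0$. Their distance is therefore at most $\log(\mathcal Z_{\lambda'}/\mathcal Z_\lambda)$.

In case (i), $\mathcal Z_\lambda\propto\lambda^{-\beta}$ and $\hat\theta\sim N(\theta,\gamma I)$. This gives the stated bound.

In case (ii), $K\mathcal Z_\lambda$ is the Beta function at $(1/K,\lambda-1/K)$. Hence, for $2/K\le\lambda\le1$,
$$-\frac d{d\lambda}\log\mathcal Z_\lambda=\frac1K\sum_{j\ge0}\frac1{(j+\lambda)(j+\lambda-1/K)}\le\frac4{K\lambda^2}.$$
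Integration gives the first term. The log normalizer of a $\zeta$-coordinate is, up to a constant,
$$\log\frac{\pi\theta/H}{\sin(\pi\theta/H)}.$$
Its second derivative is at most $(\pi^2-4)/H^2<6/H^2$ for $|\theta|\le H/2$. The joint $\zeta$-marginals thus have relative entropy at most $3\|\Theta_j-\Theta_{j-1}\|_F^2/H^2$, and Pinsker's inequality gives the second term. The input bound follows from $0<G'<K$ and $|F'|<H$. ∎

### 9.7 Proof of Theorem 4

Let $u^\omega$ be the input computed from a trajectory with seed $\omega$. Wherever it is defined, consider the trajectory statistic
$$\hat s_T^{\,\omega}=\frac{\int_0^T(D\phi)^T\big(de-(\Lambda u^\omega+\Theta\phi-v)\,dt\big)}{\int_0^T|D\phi|^2dt}.$$
The integrand $D\phi$ is continuous, so the stochastic integral has a pathwise version common to all the laws involved [17]. Let $A_s$ be the event that either $\int_0^\infty|D\phi|^2<\infty$, or $\hat s_T^{\,\omega}\to s$ for some $\omega$.

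On the plant indexed by $s$, the martingale strong law gives $P(A_s)=1$. For fixed $\omega$, the events $\{\hat s_T^{\,\omega}\to s\}$ are disjoint as $s$ varies, so only countably many have positive $Q$-probability. There are countably many seeds. Hence $Q(A_s)=0$ for all but countably many $s$. ∎

### 9.8 Proof of Theorem 5

**A response inequality.** Fix $0\le s<t$ and write
$$\xi=\frac{e(t)-e(s)}{\sqrt{t-s}}=U+N,\qquad U=\frac{\int_s^t\varepsilon}{\sqrt{t-s}},\qquad N=\frac{W(t)-W(s)}{\sqrt{t-s}}.$$
Let $\chi$ be clipping to $[-R,R]$, and put $c_R=E[N\chi(N)]=\Pr(|N|\le R)$. By Girsanov's theorem, the likelihood ratio of $\theta+b$ to $\theta$ is $\exp(bW(t)-b^2t/2)$. Differentiation and Cauchy–Schwarz give
$$\frac d{d\theta}E_\theta\chi(\xi)=E_\theta[\chi(\xi)W(t)]\ge c_R\sqrt{t-s}-\sqrt{t\,E_\theta\min(U^2,4R^2)}.$$
The gap hypothesis gives $E_a\chi(\xi)-E_{-a}\chi(\xi)\le4R\delta$. Let $\overline E$ denote expectation with $\theta$ uniform on $[-a,a]$. Averaging and applying Jensen's inequality,
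$$\sqrt{\overline E\min(U^2,4R^2)}\ \ge\ c_R\sqrt{\frac{t-s}t}-\frac{2R\delta}{a\sqrt t}.\tag{18}$$

**Proof of (i).** Take $s=0$, $R=1$, and $t=1/(36H^2)$. Then $|U|\le1/3$ and $c_1>2/3$, so (18) gives $\delta\ge a/(36H)$.

**Proof of (ii).** Put $b=a\sqrt\Delta$, $r=\lceil1/b\rceil\le2/b$, and $t=r\Delta$. Then $a\sqrt t\ge\sqrt b$. We may assume $\delta<\sqrt b/12$. By (18) with $s=0$ and $R=1$, some $\theta$ satisfies $E_\theta\min(U^2,4)\ge1/4$. For this $\theta$,
$$P(U^2\ge1/8)\ge1/32.$$

Let $\xi_j=U_j+N_j$ be the corresponding variables on $[(j-1)\Delta,j\Delta]$. Because of the delay, $U_j$ is determined at the start of that interval. Define $g(\xi)=2^{-1/2}-\exp(-\xi^2/2)$. The conditional mean of $g(\xi_j)$ is zero under $Q$, and under $P$ it is
$$d_j=2^{-1/2}\big(1-\exp(-U_j^2/4)\big)\ge0.$$
Since $\sum_jU_j^2\ge U^2$, subadditivity gives $\sum_{j\le r}d_j\ge1/50$ whenever $U^2\ge1/8$.

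Let $S_j=r^{-1/2}\sum_{i\le j}g(\xi_i)$. Let $\sigma$ be the first $j\le r$ with $|S_j|\ge5$, or $r$ if there is none. Then $|S_\sigma|\le6$ and $E_QS_\sigma=0$. Under $P$, the martingale part of $S$ has variance at most $1/4$. By Kolmogorov's inequality, it reaches absolute value $4$ with probability at most $1/64$. Outside that event, $\sigma<r$ forces $\sum_{j\le\sigma}d_j\ge\sqrt r$.

Consequently $\sum_{j\le\sigma}d_j\ge1/50$ with probability at least $1/64$. Optional stopping gives
$$12\delta\ge E_PS_\sigma=\frac1{\sqrt r}E_P\sum_{j\le\sigma}d_j\ge\frac1{3200\sqrt r}.$$
Since $r\le2/b$, this proves (ii).

**Proof of (iii).** Fix $R$ and $0<b<c_R$, and take $t=(1+b)s$. For $t\ge C(R,b)\,\delta^2/a^2$, the last term in (18) is at most $b\sqrt{b/(1+b)}$. Since $U^2\le\int_s^t\varepsilon^2$,
$$\overline E\int_s^t\varepsilon^2\ge(c_R-b)^2\frac b{1+b}.$$
The interval $[0,T]$ contains $\log(a^2T/\delta^2)/\log(1+b)-O_{R,b}(1)$ disjoint intervals of this kind. Sum over them and let $a^2T/\delta^2\to\infty$. Then let $R\to\infty$ and $b\to0$.

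**Attainment.** For $H\ge2a$, Theorem 3(ii) with $k=1$ gives $|u|\le H$ and $\operatorname{gap}\le2a/H$. For $H<2a$, this bound is trivial. Theorem 2 gives $\operatorname{gap}\le(a^2\Delta)^{1/4}$.

Finally, use (6) with $\Delta=0$ and $p=a^2/\delta^2$. Then $\operatorname{gap}\le\delta$, and solving (4) gives
$$\varepsilon(t)=\frac{(\theta+Z)/p-W(t)}{t+1/p},\qquad E\int_0^T\varepsilon^2dt\le\log\Big(1+\frac{a^2T}{\delta^2}\Big)+\delta^2.$$
This matches (iii) in the nontrivial range $\delta\le1$. ∎
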